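\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ALG}{Z^{ALG}}
\newcommand{\OPT}{Z^{OPT}}
\newcommand{\err}{\varepsilon_{last}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\FTG}{\textsc{FTG}}
\newcommand{\Sw}{\textsc{FTG-Switch}}
\newcommand{\Sweep}{\textsc{FTG-Sweep}}
\newcommand{\Lead}{\textsf{Lead}}
\newcommand{\Guard}{\textsf{Guard}}
\newcommand{\Finish}{\textsf{Finish}}
\newcommand{\Cross}{\textsf{Cross}}

\title{Online TSP on the Line with a Predicted End of Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In general metric spaces, the competitive ratio of the closed online traveling
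salesman problem (OLTSP) does not improve when the server is told how many
requests there are, or when the last one arrives. We ask what these two numbers
are worth on the real line, where the optimal deterministic ratio without
predictions is $\rho=(9+\sqrt{17})/8\approx1.6404$.

We determine both values. Given the number of requests, the optimal ratio is
exactly $8/5$, which corrects a remark in the literature that it remains $\rho$.
Given the last arrival time, it is the root $c^*\approx1.5933$ of
$c^3-6c^2+2c+8$, and knowing every arrival time gives nothing more. When the
number of requests is only a prediction, we find the entire trade-off:
consistency $\alpha$ and robustness $\beta$ are attainable if and only if
$\alpha\ge8/5$ and $\beta\ge\max\{\rho,(3\alpha-4)/(4\alpha-6)\}$. The same
guarantees are attainable with a predicted last arrival time, and they degrade
linearly in its error.
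\end{abstract}

\section{Introduction}
A courier seldom knows where the next order will come from, but often knows when
the orders will stop. The shop has a closing time, or the number of customers
was settled in advance. Learning-augmented algorithms let us put a price on
information of this kind, even when it may be wrong. Such an algorithm receives
a prediction and is judged by how much it gains when the prediction is right and
how little it loses otherwise.

Hu, Wei, Li, Chung and Liao~\cite{Hu} studied online routing in this framework.
Two of their algorithms rely on knowing where the input ends. \textsc{LAR-ID}
uses the number of requests to recognize the last one, and \textsc{LAR-Last}
receives a prediction of the last arrival time and nothing else. They observe
that in general metric spaces even the exact last arrival time cannot break the
classical lower bound. This leaves a natural question: \emph{can knowing the end
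of the input beat the best online algorithm in a particular space, and by how
much?} We answer it for the real line.

Let $\ALG$ and $\OPT$ be the completion times of the online algorithm and of an
optimal offline route. All algorithms in this paper are deterministic. We use
the usual three criteria, as in~\cite{Hu}.

\begin{definition}[Consistency]
An algorithm is $\alpha$-consistent if $\ALG\le\alpha\OPT$ whenever the
prediction is correct.
\end{definition}
\begin{definition}[Robustness]
It is $\beta$-robust if $\ALG\le\beta\OPT$ for all inputs and predictions.
\end{definition}
\begin{definition}[Smoothness]
An $\alpha$-consistent algorithm is $f(\varepsilon)$-smooth, for a continuous
$f$ with $f(0)=0$, if $\ALG\le\alpha\OPT+f(\varepsilon)$ whenever the prediction
has error $\varepsilon$.
\end{definition}

\noindent\textbf{The OLTSP.}
Requests appear over time, and a server of unit speed must visit them and return
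to the origin as early as possible. Ausiello et al.~\cite{Ausiello} proved that
the optimal competitive ratio in general metric spaces is $2$. For the line they
proved the lower bound
\[
\rho=\frac{9+\sqrt{17}}{8}\approx1.6404,
\]
which is matched by the algorithms of Lipmann~\cite{Lipmann} and Bjelde et
al.~\cite{Bjelde}.

\medskip
\noindent\textbf{The OLTSP with Predictions.}
The earlier algorithms we know that go below $\rho$ on the line need a predicted
position for every request. With predicted positions and times, Hu et
al.~\cite{Hu} obtain consistency $1$ and robustness $3$ if the number of
requests is known. Without that assumption, Bernardini et al.~\cite{Bernardini}
obtain consistency $1+\delta$ and robustness $2+2/\delta$. With positions alone,
the optimal consistency on the line is $3/2$~\cite{Gouleakis}, and it can be
combined with robustness $5/2$~\cite{BampisLA}.

Results about the end of the input have been mostly negative. \textsc{LAR-Last}
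is $2.5$-consistent and $4$-robust in polynomial time, and no algorithm with its
prediction has consistency below $2$ in general metric spaces~\cite{Hu}. Bampis
et al.~\cite{BampisKL} show that the lower bound $2$ holds on rings and stars
when the number of requests is known. They also remark, without proof, that the
lower bound $\rho$ for the line holds in that setting (Section~2 of the arXiv
version). We show that it does not.

\medskip
\noindent\textbf{Our Contributions.}
Let $8/5\le\alpha\le\rho$ and $\beta(\alpha)=(3\alpha-4)/(4\alpha-6)$, so that
$\beta(8/5)=2$ and $\beta(\rho)=\rho$. We give the following algorithms for the
line.
\begin{enumerate}
\item With a predicted number of requests, an algorithm that is
$\alpha$-consistent and $\beta(\alpha)$-robust. It stores two requests and uses
constant time per arrival.
\item With a predicted last arrival time of error $\err$, an algorithm with
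ratio at most $\min\{\beta(\alpha),\ \alpha+(4-2\alpha)|\err|/\OPT\}$.
\item With the correct last arrival time, a $c^*$-competitive algorithm, where
$c^*\approx1.5933$ is the root of $c^3-6c^2+2c+8$ in $(1,2)$.
\end{enumerate}
The first and third results are best possible.
\begin{enumerate}
\item With a predicted number of requests, no algorithm has consistency below
$8/5$, and consistency $\alpha$ forces robustness at least $\beta(\alpha)$.
\item No algorithm has ratio below $c^*$, even if it is given the number of
requests and all their arrival times.
\end{enumerate}

Several ingredients come from earlier work. Tracking the two extreme requests,
preferring the farther one, and delaying the passage through the origin are
ideas of~\cite{Lipmann,Bjelde}. Our lower bounds build on the two-sided instance
of~\cite{Ausiello}. Moving at reduced speed is also used for the open problem on
the half-line~\cite{Baligacs}, and moving before requests arrive is used
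in~\cite{Bernardini}. What is new is a way of delaying that can be abandoned
cheaply at any moment, together with the invariants that analyze it and an
asymmetric rule that exploits a known horizon.

\section{Preliminaries}\label{sec:prelim}
We first fix notation, then describe the routine on which all our algorithms are
built, and finally state the prediction models.

\subsection{The OLTSP on the Line}
The input consists of requests $(t_1,p_1),\dots,(t_n,p_n)$ with
$0\le t_1\le\dots\le t_n$ and $p_i\in\mathbb R$. A request $q=(t_q,p_q)$ becomes
known at time $t_q$ and is served when the server is at $p_q$ at that time or
later. The server starts at the origin and has speed at most $1$. Its completion
time is the first time at which it is at the origin with all $n$ requests
served. We write $d_q=|p_q|$ and abbreviate $Z=\OPT$. Note that $t_n\le Z$.

Fix an optimal route. For a request $q$ with $d_q>0$, let $E_q$ be the first
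time this route is at the origin after serving $q$. Then
\begin{equation}\label{eq:one}
\max\{t_q+d_q,\ 2d_q\}\le E_q\le Z.
\end{equation}
If $q$ and $y$ lie on opposite sides of the origin and the route serves $q$
first, it passes the origin between them. Therefore
\begin{equation}\label{eq:two}
E_q+2d_y\le E_y,\qquad\text{and in particular}\qquad 2(d_q+d_y)\le Z .
\end{equation}
The values $E_q$ appear only in the analysis.

Let $w=w(t)$ be the distance of the online server from the origin, and let
$s=t-w$. At unit speed, $s$ is constant while the server moves outward, and
$t+w$ is constant while it moves inward.

\medskip
\noindent\textbf{The \FTG\ Routine.}
\textsc{Far-Then-Guard} (\FTG) has a current side of the origin and two slots.
Slot $A$ holds the farthest unserved request on the current side, provided it
lies beyond the server. Slot $B$ holds the farthest unserved request on the
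other side. Their distances from the origin are $a$ and $b$, and an empty slot
has distance $0$. All other requests are served in passing. A stored request is
replaced only by a strictly farther one, and an arrival that fills or changes a
slot is called an \emph{update}.

The routine has four parameters:
\begin{itemize}
\item a number $\lambda\in[0.59,1]$;
\item a start time $t_0$, at which the server is at the origin;
\item a \emph{rank} $\rk(q)$, which on each side is a non-decreasing function of
$d_q$ with $d_q\le\rk(q)\le\frac54d_q$ (an empty slot has rank $0$);
\item a \emph{barrier} $g(t)$, which depends on $B$ and is absent when $B$ is
empty.
\end{itemize}

Algorithm~\ref{alg:ftg} gives the rules. Simultaneous arrivals are processed one
at a time. Any transition caused by reaching $A$ or the origin is carried out
before the next arrival is processed.

\begin{algorithm}[ht]
\caption{\textsc{Far-Then-Guard} (\FTG)}\label{alg:ftg}
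\begin{algorithmic}[1]
\Statex \textbf{At time $t_0$:}
\State If no request is unserved, be idle. Otherwise take the side of an
unserved request of highest rank, fill the slots, and enter \Lead.
\Statex \textbf{At an update by request $y$} (an idle server first takes the side
of $y$)\textbf{:}
\If{$\rk(A)\ge\rk(B)$} enter \Lead;
\ElsIf{$y=B$}
  \If{$A$ is empty or $t+w\le2\lambda(a+b)$} enter \Cross;
  \Else{} enter \Finish;
  \EndIf
\ElsIf{the state is not \Guard} enter \Cross.
\EndIf
\Statex \textbf{Motion} (at unit speed unless stated otherwise)\textbf{:}
\State \Lead: move out to $A$, then enter \Guard.
\State \Guard: if $A$ is nonempty, move out to it. Otherwise move inward as fast
as possible subject to $w(t)\ge g(t)$.
\State \Finish: move out to $A$, then enter \Cross.
\State \Cross: move inward, even if $A$ is nonempty.
\Statex \textbf{On reaching the origin in \Guard\ or \Cross:}
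\State If $B$ is empty, become idle. Otherwise change sides, exchange $A$ and
$B$, and enter \Lead.
\end{algorithmic}
\end{algorithm}

The rules maintain $\rk(A)\ge\rk(B)$ in \Lead, and $\rk(A)<\rk(B)$ in \Finish\
and \Cross. A \emph{guard period} is a maximal stretch spent in \Guard. It
begins when the server reaches a request whose rank is at least $\rk(B)$, and
$B$ does not change during it. Our barriers are at most $w$ when a guard period
begins and do not increase during it, so the motion is well defined. The server
is \emph{held} when the barrier forces it below unit speed.

The purpose of the barrier is as follows. A server that returns to the origin
too early, with $B$ still unserved, is exposed to a new request on the side it
has just left. The next lemma says that if the barrier removes this danger, then
the only cost left to bound is the delay caused by the barrier itself. We count
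the start as an update.

\begin{lemma}\label{lem:main}
Let $t_0\le\lambda Z$, $\nu\in[\lambda,1]$ and $\eta\ge0$. Suppose that
\begin{equation}\label{eq:H}
s+2b\le(1-\nu)E_B+2\nu t+\eta
\end{equation}
at all times $t\le t_n$ in guard periods with $B$ nonempty. If the server is not
held after the last update, then $\ALG\le(1+\nu)Z+\eta$.
\end{lemma}

Suppose instead that the server is held after the last update, and let $t_h$ be
the time at which this ends for good. From then on it goes to the origin, to $B$
and back, all at unit speed. Hence
\begin{equation}\label{eq:held}
\ALG\le\max\{t_n,\ t_h+w(t_h)+2b\}.
\end{equation}
The term $t_n\le Z$ accounts for late requests at the origin. It never affects
our bounds, and we omit it below.

\subsection{Prediction Models and Error Measure}
In the first model, the server receives a prediction $\hat n$ of the number of
requests at time $0$. In the second, it receives a prediction $\hat t_n$ of the
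last arrival time, with error $\err=\hat t_n-t_n$ as in~\cite{Hu}. Neither model
gives any information about positions. Our algorithms are never told that they
have finished, and they do not move after their completion time. The lower
bounds apply to all deterministic algorithms, including those that move while no
request is waiting.

\section{Predict the Number of Requests}\label{sec:count}
We begin with the limits of this prediction.

\begin{theorem}\label{thm:countlb}
Let an algorithm with a predicted number of requests be $\alpha$-consistent and
$\beta$-robust on the line, with $\alpha<5/3$ and possibly $\beta=\infty$. Then
$\alpha\ge8/5$ and $\beta\ge(3\alpha-4)/(4\alpha-6)$.
\end{theorem}

The matching algorithm, \Sw, is cautious while it expects more requests and
hurries once it believes that the input has ended. The change takes place at a
\emph{switch time} $\sigma\in[0,\infty]$, which it need not know in advance. For
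$\frac12<\gamma<1$, define
\[
g_\gamma(t)=b-(2\gamma-1)(t-b),\qquad \kappa_\gamma=\frac{2\gamma}{2\gamma-1}.
\]
This barrier drifts inward at speed $2\gamma-1$ and reaches the origin at time
$\kappa_\gamma b$.

\begin{algorithm}[ht]
\caption{\Sw}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $\lambda\in[3/5,\rho-1]$ and a switch time $\sigma$.
\State Let $\mu=(2\lambda+1)/(4\lambda+1)$.
\State Run \FTG\ with parameter $\lambda$, start time $0$ and $\rk(q)=d_q$.
\State Use the barrier $g_\lambda$ up to time $\sigma$ and the barrier $g_\mu$
afterwards.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:switch}
For every input and every $\sigma$, \Sw\ satisfies
\[
\ALG\le\min\Big\{\frac{3\lambda-1}{4\lambda-2}\,Z,\ \
(1+\lambda)Z+(2-2\lambda)\,|\sigma-t_n|\Big\}.
\]
If $\sigma\le t_n$, then also $\ALG\le(1+\mu)Z\le\frac{28}{17}Z$.
\end{theorem}

Given $\hat n$, we let $\sigma$ be the arrival time of the $\hat n$-th request,
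or $\infty$ if that request never comes. The two theorems then meet.

\begin{corollary}\label{cor:frontier}
With a predicted number of requests, an $\alpha$-consistent and $\beta$-robust
algorithm for the line exists if and only if
\[
\alpha\ge\frac85\qquad\text{and}\qquad
\beta\ge\max\Big\{\rho,\ \frac{3\alpha-4}{4\alpha-6}\Big\}.
\]
When the number of requests is known, the optimal competitive ratio is $8/5$.
\end{corollary}

The lower bound $\rho$ breaks down for a simple reason. The adversary
of~\cite{Ausiello} punishes a slow server by releasing nothing more. When $n$ is
known, it still owes a request. Releasing that request early tells the server to
hurry, and releasing it late raises the optimum.

At $\lambda=\rho-1$ we have $\mu=\lambda$. The switch then has no effect, and
Theorem~\ref{thm:switch} recovers the bound $\rho$ of~\cite{Lipmann,Bjelde}.

\section{Predict the Last Arrival Time}\label{sec:last}
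Taking $\sigma=\hat t_n$ and $\lambda=\alpha-1$ in Theorem~\ref{thm:switch}
gives all three properties at once.

\begin{corollary}\label{cor:last}
For $8/5\le\alpha\le\rho$, there is an algorithm with a predicted last arrival
time that is $\alpha$-consistent, $\frac{3\alpha-4}{4\alpha-6}$-robust and
$(4-2\alpha)|\err|$-smooth on the line. For $\alpha=8/5$ its ratio is at most
$\min\{2,\ \frac85+\frac45|\err|/Z\}$.
\end{corollary}

Unlike the number of requests, the last arrival time also reveals a time scale.
This turns out to be worth slightly more. From now on let
$\lambda=c^*-1\in(0.593,0.594)$, so that $\lambda^3-3\lambda^2-7\lambda+5=0$,
and put
\[
v=\frac{1-\lambda}{1+\lambda},\qquad u=\frac12-v .
\]
Then $0.244<u<\frac14<v<0.256$, and the cubic equation is equivalent to
\begin{equation}\label{eq:cubic}
4v=4\lambda-1-\lambda^2 .
\end{equation}

\begin{theorem}\label{thm:lastlb}
No algorithm that knows $t_n$ has competitive ratio below $c^*$ on the line.
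This remains true if it knows $n$ and all of $t_1,\dots,t_n$.
\end{theorem}

\subsection{The Algorithm}
If $t_n=0$, the problem is offline, so we scale time and distance to make
$t_n=1$. With the present value of $\lambda$, serving the farther request first
and guarding the nearer one is too slow only when both distances lie in the
narrow interval $(u,v)$.

\Sweep\ breaks this near-tie in advance. It first makes a round trip on the
positive side. Any positive request that survives the trip is one that the
optimum cannot complete before time $\lambda$, so it is cheaper to guard. In a
near-tie, the server therefore goes to the negative side first.

\begin{algorithm}[ht]
\caption{\Sweep\ (for $t_n=1$)}
\begin{algorithmic}[1]
\State Move at unit speed to $+\lambda/2$ and back to the origin.
\State Let $\rk(q)=v$ if $-v<p_q<-u$, and $\rk(q)=d_q$ otherwise.
\State Let $e_B=\lambda$ if $0<p_B\le v$, and $e_B=2b$ otherwise.
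\State Run \FTG\ with parameter $\lambda$ and start time $t_0=\lambda$.
\State Use the barrier $g(t)=2b-(1-\lambda)e_B-(2\lambda-1)t$ up to time $1$,
and none afterwards.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sweep}
Given the correct last arrival time, \Sweep\ is $c^*$-competitive. Hence the
optimal competitive ratio on the line with this information is exactly $c^*$.
\end{theorem}

\section{Conclusion}
On the line, the optimal ratio is $\rho$ with no information, $8/5$ with the
number of requests, and $c^*$ with the last arrival time. For an untrusted
number of requests we have determined the whole trade-off.

For an untrusted last arrival time the exact trade-off remains open. We do not
claim that Corollary~\ref{cor:last} is optimal, and \Sweep\ is not robust,
because its first trip can be arbitrarily long compared with the optimum. It
would also be interesting to know the value of the same information for the
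dial-a-ride problem on the line. Our lower bounds apply there, since the OLTSP
is a special case.

\appendix

\section{Missing Proofs in Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Put $\Delta=\nu Z+\eta$, so that $\Delta\ge\lambda Z\ge\frac59Z$. Call a request
$q$ \emph{safe} at time $t$ if
\[
s+2d_q\le\max\{E_q+\nu Z,\ (1-\nu)E_q+2\nu t\}+\eta .
\]
A safe request stays safe while the server moves outward, since $s$ is then
constant. Every request $y$ is safe when it arrives, because \eqref{eq:one}
gives
\begin{equation}\label{eq:fresh}
s+2d_y\le t_y+2d_y\le E_y+Z/2 .
\end{equation}

\medskip\noindent\textbf{A bound for two requests.}
Suppose that $y$ arrives at time $t$, and that $q$ lies on the side opposite to
$y$ and is safe at that time. We claim that
\begin{equation}\label{eq:pair}
s+2d_q+2d_y\le\max\{E_q,E_y\}+\Delta .
\end{equation}
If the optimum serves $y$ first, then by \eqref{eq:fresh} and \eqref{eq:two} the
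left side is at most $E_y+2d_q+Z/2\le E_q+\Delta$. If it serves $q$ first, we
add $2d_y$ to each of the two terms in the definition of safety. By
\eqref{eq:one} and \eqref{eq:two},
\begin{align*}
E_q+\nu Z+2d_y&\le E_y+\nu Z,\\
(1-\nu)E_q+2\nu t+2d_y&=(1-\nu)(E_q+2d_y)+2\nu(t+d_y)
\le(1+\nu)E_y\le E_y+\nu Z .
\end{align*}
This proves \eqref{eq:pair}.

\medskip\noindent\textbf{The invariants.}
We show that the following hold from the start through the last update.
\begin{itemize}
\item[(I1)] Every stored request is safe.
\item[(I2)] In \Finish, $s+2a+2b\le E_B+\Delta$.
\item[(I3)] In \Cross, $t+w+2d_q\le E_q+\Delta$ for every stored request $q$.
\end{itemize}
At the start, (I1) holds because $s=t_0\le\lambda Z$ and $2d_q\le E_q$.

Consider the time between updates. Outward motion preserves (I1) and (I2). In
\Cross, $t+w$ is constant, so (I3) is preserved, and it implies (I1) because
$s\le t+w$. During inward motion in \Guard, slot $A$ is empty and $B$ is safe by
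\eqref{eq:H}. When \Finish\ turns into \Cross, the server is at distance $a$, so
$t+w=s+2a$ and (I2) becomes (I3). The other transitions between updates store no
new request and require only (I1).

Now consider an update by $y$ at time $t$. Invariant (I1) is preserved by
\eqref{eq:fresh}. It remains to check the three ways in which the update can
lead to \Cross\ or \Finish. In each of them $\rk(A)<\rk(B)$, so $a\le\frac54b$,
that is,
\begin{equation}\label{eq:ab}
a\le\tfrac59(a+b).
\end{equation}

\begin{enumerate}
\item \emph{$y=B$ and the new state is \Cross.} Under \FTG\ the server moves
outward only toward a request. So either $w=0$, or some request on its side has
distance at least $w$. In both cases $b+w\le Z/2$, and hence
\[
t+w+2b\le E_B+b+w\le E_B+\Delta .
\]
If $A$ is nonempty, the test in Algorithm~\ref{alg:ftg} gives
$t+w\le2\lambda(a+b)\le\lambda Z$. Together with $2a\le E_A$, this is (I3) for
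$A$.

\item \emph{$y=B$ and the new state is \Finish.} If the optimum serves $A$
first, then (I2) is \eqref{eq:pair}. Suppose it serves $B$ first, and let
$m=b+2a-w$. Then $s+2a+2b=t+b+m\le E_B+m$, so it suffices to show that
$m\le\lambda Z$. Since the test failed,
\[
Z\ge E_B+2a\ge t+b+2a=(t+w)+m>2\lambda(a+b)+m .
\]
By \eqref{eq:ab} we have $m\le\frac{14}9(a+b)$. Also
$\frac{14}9(1-\lambda)\le2\lambda^2$ for $\lambda\ge0.59$. Therefore
\[
\lambda Z\ge2\lambda^2(a+b)+\lambda m\ge(1-\lambda)m+\lambda m=m .
\]

\item \emph{$y=A$ and the new state is \Cross.} Since $w<a$, \eqref{eq:ab} gives
$a+w\le\frac{10}9(a+b)\le\frac59Z$. Hence
\[
t+w+2a\le E_A+a+w\le E_A+\Delta .
\]
The previous state was not \Lead, because the rank of $A$ has not decreased. So
it was \Cross\ or \Finish. In the first case (I3) already held for $B$. In the
second, let $a'\ge w$ be the previous value of $a$. Then $t+w\le s+2a'$, and
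(I2) gives (I3) for $B$.
\end{enumerate}

\noindent\textbf{The completion time.}
Consider the moment just after the last update. If the server is idle, then this
update is the start and $\ALG\le\max\{t_0,t_n\}\le Z$. Otherwise, since it is
not held, it moves at unit speed until its final return.

If the state is not \Cross, the server is heading for $A$, and its final return
is at time $s+2a+2b$. If the last update is the start, this is at most
$\lambda Z+Z$. Otherwise it is at most $Z+\Delta$, by \eqref{eq:fresh} when $B$
is empty and by (I1) and \eqref{eq:pair} when it is not.

If the state is \Cross, the final return is at time $t+w+2a+2b$. When $A$ is
empty, (I3) bounds this by $Z+\Delta$. Otherwise let $q$ be the stored request
that the optimum serves first, and let $q'$ be the other. By (I3) and
\eqref{eq:two}, the time is at most $E_q+\Delta+2d_{q'}\le Z+\Delta$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:count}}
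Both lower bounds use two elementary facts about an arbitrary server that is at
distance $w$ from the origin at time $t$.
\begin{itemize}
\item If it must still visit a point at distance $b$ on the opposite side, then
$\ALG\ge t+w+2b$.
\item If it must still visit points at distances $a$ and $b$ on different sides,
then $\ALG\ge t-w+2a+2b$.
\end{itemize}
Its motion up to time $t$ does not depend on the requests released at time $t$
or later, as long as the prediction stays the same.

\begin{proof}[Proof of Theorem~\ref{thm:countlb}]
Fix $\hat n=3$, and release nothing before time $1$. All three requests could
arrive at time $1$, at distance $1$ on the side opposite to the server. Then
$Z=2$ and $\ALG\ge3+w(1)$, so consistency gives $w(1)\le2\alpha-3$.

Now run the algorithm on the two requests $(1,+1)$ and $(1,-1)$. Let $\tau$ be
the first time at which it is at the origin after serving one of them, with
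$\tau=\infty$ if there is no such time. Then $\tau\ge3-w(1)\ge6-2\alpha$.

\medskip\noindent\textbf{The server cannot return early.}
Suppose that $\tau<\infty$ and, by symmetry, that $+1$ was served first. Add the
request $(\tau,y)$ with $y=\max\{1,\tau-2\}$, which makes the prediction
correct. The route $0\to-1\to y\to0$ needs no waiting, so $Z=2+2y$. Since
$\ALG\ge\tau+2+2y$, consistency gives
\[
\tau\le(\alpha-1)(2+2y).
\]
If $\tau\le3$, this yields $6-2\alpha\le4\alpha-4$, contrary to $\alpha<5/3$.
Thus $y=\tau-2$, and the inequality becomes $(2\alpha-3)\tau\ge2\alpha-2$. As
$2\alpha-3\ge w(1)\ge0$, it follows that $\alpha>3/2$ and
\begin{equation}\label{eq:tau}
\tau\ge\frac{2\alpha-2}{2\alpha-3}>4 .
\end{equation}

\noindent\textbf{Consistency.}
Whether or not $\tau$ is finite, we have $\tau>4$. So at time $4$ the request on
the side opposite to the server is unserved. (If the server is at the origin,
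both are.) By symmetry, let the server be at $w\ge0$ with $-1$ unserved. There
are two ways to complete the input.
\begin{itemize}
\item The third request $(4,0)$ gives $Z=4$ and $\ALG\ge6+w$.
\item The third request $(4,2)$ gives $Z=6$ and $\ALG\ge10-w$.
\end{itemize}
The prediction is correct in both cases. Adding the two guarantees gives
$16\le10\alpha$.

\medskip\noindent\textbf{Robustness.}
If no third request arrives, then $Z=4$ and $\ALG\ge\tau+2$. By \eqref{eq:tau},
or trivially if $\tau=\infty$,
\[
\beta\ge\frac14\Big(\frac{2\alpha-2}{2\alpha-3}+2\Big)
=\frac{3\alpha-4}{4\alpha-6}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:switch}]
Let $\beta=(3\lambda-1)/(4\lambda-2)=(\kappa_\lambda+2)/4$. Each of the
inequalities $\lambda\le\mu$ and $1+\mu\le\beta$ is equivalent to
$4\lambda^2-\lambda-1\le0$, which holds because $\lambda\le\rho-1$. We also have
$\kappa_\mu=4\lambda+2$ and $\mu\le11/17$.

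\medskip\noindent\textbf{Guard periods.}
Consider a guard period with $B$ nonempty. It begins at a request of distance at
least $b$ on the side opposite to $B$. By \eqref{eq:two},
\begin{equation}\label{eq:quarter}
b\le Z/4 .
\end{equation}
At its beginning $t\ge w\ge b$, so $g_\mu(t)\le g_\lambda(t)\le b\le w$. Both
functions decrease, and $g_\mu\le g_\lambda$ throughout the period. Thus the
barrier is well defined.

Observe that $g_\gamma(t)-w=s-2\gamma(t-b)$. Since $2b\le E_B$, condition
\eqref{eq:H} holds whenever $g_\nu(t)-w\le\eta$. We use this in two ways.
\begin{itemize}
\item We always have $w\ge g_\mu(t)$. So \eqref{eq:H} holds with $\nu=\mu$ and
$\eta=0$.
\item The function $g_\lambda(t)-w(t)$ is non-positive at the beginning of the
period, and at all times of the period up to $\sigma$. It grows at rate at most
$1-(2\lambda-1)=2-2\lambda$. So \eqref{eq:H} holds for $t\le t_n$ with
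$\nu=\lambda$ and $\eta=(2-2\lambda)\max\{0,t_n-\sigma\}$.
\end{itemize}

\noindent\textbf{The server is not held after the last update.}
Lemma~\ref{lem:main} gives both $\ALG\le(1+\mu)Z\le\beta Z$ and
$\ALG\le(1+\lambda)Z+(2-2\lambda)|\sigma-t_n|$.

\medskip\noindent\textbf{The server is held after the last update.}
Then $w(t_h)=g_\gamma(t_h)\ge0$, where $\gamma=\lambda$ if $t_h\le\sigma$ and
$\gamma=\mu$ otherwise. In particular $t_h\le\kappa_\gamma b$, and
\eqref{eq:held} gives
\begin{equation}\label{eq:slow}
\ALG\le(2-2\gamma)t_h+(2+2\gamma)b\le(\kappa_\gamma+2)b .
\end{equation}
If $t_h>\sigma$, then \eqref{eq:quarter} gives
$\ALG\le(4\lambda+4)b\le(1+\lambda)Z$, and all claims follow.

If $t_h\le\sigma$, the last bound in \eqref{eq:slow} gives $\ALG\le\beta Z$.
Moreover $t_h\le Z+\max\{0,\sigma-t_n\}$, so the first bound in \eqref{eq:slow}
gives
\[
\ALG\le\frac{5-3\lambda}{2}\,Z+(2-2\lambda)\max\{0,\sigma-t_n\}.
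\]
Since $\lambda\ge3/5$, we have $(5-3\lambda)/2\le1+\lambda$. This proves the
remaining claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:frontier}]
If $\hat n=n$, then $\sigma=t_n$. So Theorem~\ref{thm:switch} with
$\lambda=\min\{\alpha,\rho\}-1$ attains every pair in the stated region.

Conversely, Theorem~\ref{thm:countlb} gives $\alpha\ge8/5$. A $\beta$-robust
algorithm is also $\beta$-consistent. So either $\beta\ge5/3$, or the same
theorem gives $\beta\ge8/5$ and $4\beta^2-9\beta+4\ge0$. In both cases
$\beta\ge\rho$. The remaining inequality is part of Theorem~\ref{thm:countlb}
when $\alpha\le\rho$, and follows from $\beta\ge\rho$ when $\alpha>\rho$. The
last statement holds because the proof of $\alpha\ge8/5$ does not use
robustness.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:last}}

\begin{proof}[Proof of Theorem~\ref{thm:lastlb}]
Announce $t_n=1$. Each input below is completed by requests at the origin at
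time $1$. By symmetry, assume that the server is at a non-negative position at
time $u$. Release $(u,-u)$ and then $(\lambda-v,\,v)$. We use two offline
routes.
\begin{itemize}
\item \emph{Negative side first.} Visit $-u$ at time $u$, reach a point $y\ge v$
at time $2u+y$, and finish at time $2u+2y$.
\item \emph{Positive side first.} Visit $v$ at time $\lambda-v$, reach a point
$-y\le-u$ at time $\lambda+y$, and finish at time $\lambda+2y$.
\end{itemize}
Since $2v\le\lambda\le1=2u+2v$, both routes are feasible for the two requests,
and neither finishes before time $1$. In particular, $Z=1$ if nothing else is
released away from the origin.

Let $\tau$ be the first time at which the server, on this input, is at the
origin after serving one of the two requests.

\begin{enumerate}
\item \emph{$\tau\le1$ and $v$ was served first.} Then $\tau\ge\lambda$. Release
$(\tau,y)$ with $y=\max\{v,\tau-2u\}$. We get
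\[
Z\le2u+2y=\max\{1,\,2\tau-2u\},\qquad \ALG\ge\tau+2u+2y .
\]
Besides $\tau\ge\lambda$, we have $\tau\ge\lambda(2\tau-2u)$, because
$(2\lambda-1)\tau<0.188<2\lambda u$. So the ratio is at least $1+\lambda$.

\item \emph{$\tau\le1$ and $-u$ was served first.} The server could not reach
$-u$ before time $2u$, so $\tau\ge3u$. Release $(\tau,-y)$ with
$y=\max\{u,\tau-\lambda\}$. Then $Z\le\lambda+2y$ and $\ALG\ge\tau+2v+2y$. It
suffices to show that
\[
D=\tau+2v-\lambda(1+\lambda)-2\lambda y\ge0 .
\]
If $y=u$, then
$D\ge1-\lambda(1+\lambda)-(2\lambda-1)u>1-0.947-0.047>0$.
If $y=\tau-\lambda$, then
$D=2v-\lambda(1-\lambda)-(2\lambda-1)\tau>\frac12-\frac14-0.188>0$.

\item \emph{$\tau>1$ and the server is at $w\ge0$ at time $1$.} Then $-u$ is
unserved. With no extra request, $Z=1$ and $\ALG\ge1+w+2u$. With the extra
request $(1,\,1-2u)$, we get $Z\le2-2u$ and $\ALG\ge3-2u-w$. One of the two
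ratios is at least
\[
\frac{4}{3-2u}=\frac{2}{1+v}=1+\lambda .
\]

\item \emph{$\tau>1$ and the server is at $-w<0$ at time $1$.} Then $v$ is
unserved. With no extra request, $Z=1$ and $\ALG\ge1+w+2v$. With the extra
request $(1,\,-(1-\lambda))$, we get $Z\le2-\lambda$ and
$\ALG\ge3-2\lambda+2v-w$. By \eqref{eq:cubic}, one of the two ratios is at least
\[
\frac{4-2\lambda+4v}{3-\lambda}=\frac{3+2\lambda-\lambda^2}{3-\lambda}
=1+\lambda .
\]
\end{enumerate}
This proves the first statement.

For the second, let $\delta=1/N$ for a large even integer $N$. Announce the
arrival times $u$ and $\lambda-v$, together with all multiples of $\delta$ in
$[\frac12,1]$. By default, the requests at these multiples lie at the origin.
Define $\tau$ on this input.

In cases 3 and 4, use the request at time $1$ as the extra request. In cases 1
and 2, use the request at the last multiple $t'\le\tau$ of $\delta$. The offline
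routes remain feasible. At time $t'$ the server is within distance $\delta$ of
the origin, so our bound on $\ALG$ drops by at most $2\delta$. As $Z\ge1$, the
ratio is at least $c^*-2\delta$, and $\delta$ is arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
We have $Z\ge1$, so $t_0=\lambda\le\lambda Z$. The rank is non-decreasing on
each side, and $d_q\le\rk(q)\le\frac54d_q$ because $v/u<5/4$.

On the way back from its first trip, the server passes each $p\in(0,\lambda/2]$
at time $\lambda-p$. So a request $q$ with $0<p_q\le v$ that this trip does not
serve has $t_q+d_q>\lambda$. By \eqref{eq:one} and $2v\le\lambda$, every request
ever stored in $B$ satisfies
\begin{equation}\label{eq:e}
2b\le e_B\le E_B .
\end{equation}

\noindent\textbf{Guard periods.}
Let a guard period with $B$ nonempty begin at a time $t\le1$, at a request $A_0$
of distance $a_0$. Then $\rk(A_0)\ge\rk(B)$. By \eqref{eq:e},
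\[
g(t)\le2\lambda b-(2\lambda-1)t .
\]
If $a_0\ge b$, then $t\ge b$, and so $g(t)\le b\le a_0$. If $a_0<b$, then the
rank of $A_0$ exceeds its distance, so $u<a_0<b\le v$. Since $t\ge\lambda$, we
get $g(t)\le2\lambda v-(2\lambda-1)\lambda<0.2<a_0$. The barrier decreases, so
it is well defined.

The condition $w\ge g(t)$ is the same as $s+2b\le(1-\lambda)e_B+2\lambda t$. By
\eqref{eq:e}, it implies \eqref{eq:H} with $\nu=\lambda$ and $\eta=0$. If the
server is not held after the last update, Lemma~\ref{lem:main} therefore gives
$\ALG\le(1+\lambda)Z$.

\medskip\noindent\textbf{The server is held after the last update.}
Then $t_h\le1$ and $w(t_h)=g(t_h)$, so \eqref{eq:held} gives
\[
\ALG\le2-2\lambda+4b-(1-\lambda)e_B .
\]
If $0<p_B\le v$, the right side is at most
$2-2\lambda+4v-(1-\lambda)\lambda$. By \eqref{eq:cubic} this equals $1+\lambda$,
and we are done.

Otherwise $e_B=2b$. Since $2-2\lambda=2(1+\lambda)v$, the bound reads
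\[
\ALG\le(1+\lambda)\cdot2(v+b).
\]
It remains to show that $2(v+b)\le Z$. Let $A_0$ and $a_0$ refer to the guard
period in which the server is held.
\begin{itemize}
\item If $B$ is negative and $b\le u$, then $2(v+b)\le1\le Z$.
\item If $B$ is negative and $b>u$, then $A_0$ is positive, and
$a_0=\rk(A_0)\ge\rk(B)\ge v$.
\item If $B$ is positive, then $b>v$. Hence $\rk(A_0)>v$, which forces $a_0>v$.
\end{itemize}
In the last two cases, \eqref{eq:two} gives $2(v+b)\le2(a_0+b)\le Z$.

Thus $\ALG\le(1+\lambda)Z=c^*Z$ on every input. Optimality follows from
Theorem~\ref{thm:lastlb}.
\end{proof}

\end{document}
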